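# Cost Aggregation Can Make Branch-and-Cut Trees for Motif Finding Exponentially Larger

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sum-of-pairs motif finding, one window of length $\ell$ is picked from each of $p$ sequences so as to minimize the total pairwise Hamming distance. Kingsford, Zaslavsky and Singh showed that the edge variables of the standard integer program can be aggregated by cost with no loss in the linear programming bound. We show that this equivalence can end with the first round of cuts. For every large even $p$, every $\ell$ above a fixed power of $p$, and every number $N\ge\ell^2$ of windows per sequence, we construct a DNA instance on which at most $\ell$ Chvátal–Gomory cuts of rank one close the gap of the edge formulation. On the aggregated formulation, branch-and-cut with arbitrary split disjunctions and split cuts needs $\ell^{\Omega(p)}$ leaves and cuts to raise the root bound at all. This remains true if every valid inequality on at most $p/300$ sequences is added for free. For $N=\ell^2$ the bound matches exhaustive search up to the constant in the exponent.

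## 1 Introduction

Binding sites of a transcription factor tend to resemble one another, so they can be sought as mutually similar windows in a set of DNA sequences. Under the sum-of-pairs score, this is a minimum weight clique problem in a multipartite graph. Its natural integer program, IP1, has a variable for every node and every edge [22]. Kingsford, Zaslavsky and Singh [17] obtained a smaller program, IP2, by merging the edges of equal cost that lead from a node to another sequence. They proved that a family of efficiently separable constraints makes the relaxation of IP2 exactly as strong as that of IP1. Their reason for wanting a strong relaxation was its use in branch-and-bound. This raises the question of whether the two programs remain comparable once a solver starts to cut and branch.

There are general reasons for doubt. Split cuts in an extended formulation can be stronger than those in the original space [4]. The clique–coloring system requires exponentially many Chvátal–Gomory or split cuts [20, 9], but has short refutations that use products of variables [16]. Gläser and Pfetsch [13] extended the lower bound for that system to branching on general disjunctions, also called stabbing planes [3, 11]. Their method loses a quasi-polynomial factor, which for fixed $p$ is more than the whole of a bound $N^{\Omega(p)}$. Bounds with an exponent of this kind have been proved for multipartite clique problems in the weaker model of tree-like cutting planes [10]. None of these results concerns cost aggregation.

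We construct instances, with $\ell$ at least a fixed power of $p$ and $N\ge \ell^2$, on which the two programs behave very differently. On IP1, at most $\ell$ triangle inequalities certify the optimum with no branching. On IP2, with all the constraints of [17] included, every branch-and-cut certificate based on split disjunctions has size $\ell^{\Omega(p)}$. The constraints of [17] each involve two sequences, and one might hope to repair IP2 with constraints on three or more. We show that even all valid constraints on $p/300$ sequences do not help.

The instances compose an orientation problem on an expander with inner products. Each inner product is a linear function of the edge variables, but the cost bins do not record it. The lower bound uses the lifting method of Raz and McKenzie [21], as developed for inner products in [14, 8] and for cutting planes by Garg, Göös, Kamath and Sokolov [12]. The theorem of [12] does not suffice here: it does not cover general branching, and one of its alphabets is exponentially large, whereas we need a window for every letter. We prove the required bound in full and identify the borrowed steps as they occur.

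## 2 Formal Problem Specification

The input consists of $p$ sequences over $\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}$, each of length $N+\ell-1$. Part $V_i$ is the set of the $N$ windows of length $\ell$ in sequence $i$. For windows $u,v$ in different parts, $w_{uv}$ is their Hamming distance. An *alignment* chooses $u_i\in V_i$ for every $i$ and costs $\sum_{i<j}w_{u_iu_j}$. We seek an alignment of least cost.

We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2.

## 3 Integer Programming Formulations

### 3.1 The two programs

All variables are nonnegative integers. IP1 has variables $X_u$ and $X_{uv}=X_{vu}$. It minimizes $\sum_{\{u,v\}} w_{uv}X_{uv}$ subject to

$$\sum_{u\in V_i}X_u=1,\qquad \sum_{u\in V_i}X_{uv}=X_v\quad(v\notin V_i).$$

IP2 has variables $X_u$, and a *cost bin* $Y_{ujc}$ for each $u\notin V_j$ and $0\le c\le \ell$. It minimizes $\sum_{i<j}\sum_{u\in V_i}\sum_c c\,Y_{ujc}$ subject to

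$$\sum_{u\in V_i}X_u=1,\qquad \sum_cY_{ujc}=X_u,$$

$$\sum_{u\in Q}Y_{ujc}\ \le \sum_{v\in V_j:\ w_{uv}=c\text{ for some }u\in Q}Y_{vic}\qquad(i<j,\ Q\subseteq V_i,\ 0\le c\le\ell).\tag{1}$$

Bins that contain no edge are deleted in [17]; equivalently, we fix them to zero. The integer solutions of either program correspond to alignments. We call the relaxations LP1 and LP2, where LP2 includes all constraints (1). Theorem 1 of [17] states that LP1 and LP2 have the same optimal value.

An inequality is *$k$-local* if it holds for all integer solutions of IP2 and is confined to some set of at most $k$ parts. That is, it uses only variables $X_u$ and $Y_{ujc}$ for which $V_j$ and the part of $u$ belong to this set. Let LP2$(k)$ be the relaxation defined by all $k$-local inequalities. Finitely many of them suffice, since each projection of the integer hull is a polytope. Every constraint of LP2 is 2-local, so LP2$(k)$ is at least as strong as LP2 for $k\ge2$.

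### 3.2 Branching and cutting

A *branching tree* is a binary tree in which each internal node carries a split disjunction

$$\pi\cdot\xi\le\pi_0\quad\text{or}\quad\pi\cdot\xi\ge\pi_0+1 .$$

Here $\xi$ is the vector of variables, and $\pi,\pi_0$ are integral and of any magnitude. The two inequalities label the edges to the children. The tree *excludes* a value $\gamma$ from a relaxation if, at each leaf, no point of the relaxation with objective at most $\gamma$ satisfies the inequalities on the path to that leaf.

This model accounts for cuts as well [3, 13]. A *split cut* is a rational inequality valid for the current relaxation on both sides of some split disjunction; Chvátal–Gomory cuts are a special case. Scale the cut to $\alpha\cdot\xi\le\beta$ with integral data and branch on it. In the child with $\alpha\cdot\xi\ge\beta+1$, branch on the split, which produces two infeasible leaves. Thus a branch-and-cut run with $s$ leaves and $t$ split cuts gives a branching tree with $s+2t$ leaves.

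Two comparisons hold on every instance. First, the substitution $Y_{ujc}=\sum_{v\in V_j:w_{uv}=c}X_{uv}$ has integer coefficients, preserves the objective, and maps LP1 into LP2. So any tree for LP2 gives a tree of the same size for LP1. Second, branching on the node variables enumerates all alignments. So $N^p$ leaves always suffice to exclude every value below the optimum from LP2.

### 3.3 An advantage of IP1

For sets $P,Q$ of windows in two different parts, put $X(P)=\sum_{u\in P}X_u$ and $X(P,Q)=\sum_{u\in P,v\in Q}X_{uv}$. Let $P,Q,R$ be subsets of three different parts, and let $\bar R$ be the complement of $R$ in its part. The associated *triangle inequality* [19, 18] is

$$X(P,Q)\le X(P,R)+X(Q,\bar R).\tag{2}$$

The following fact is standard; compare [7].

**Lemma 1.** *Inequality (2) is a Chvátal–Gomory cut of LP1. It is also a split cut for the disjunction $X(R)\le0$ or $X(R)\ge1$.*

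*Proof.* In LP1 we have $X(P,Q)\le X(P)\le X(P,R)+X(\bar R)$ and $X(P,Q)\le X(Q)\le X(Q,\bar R)+X(R)$. Hence

$$X(P,Q)-X(P,R)-X(Q,\bar R)\le\min\{X(R),1-X(R)\}\le \tfrac12 .$$

Both claims follow. $\square$

We can now state the main result.

**Theorem 1.** *There are absolute constants $C,\delta>0$ with the following property. For every even $p\ge C$, every $\ell\ge p^C$ and every $N\ge\ell^2$, there are an instance and an integer $\gamma$ such that LP1 and LP2 have value $\gamma$, the optimal alignment costs $\gamma+p/2$, and:*

*(a) adding at most $\ell$ inequalities (2) to LP1 raises its value to $\gamma+p/2$;*

*(b) every branching tree that excludes $\gamma$ from LP2$(\lfloor p/300\rfloor)$ has at least $\ell^{\delta p}$ leaves.*

For $N=\ell^2$, the smallest tree that certifies the optimum has at most $2\sqrt N+1$ leaves for IP1, and between $N^{\delta p/2}$ and $N^p$ leaves for IP2. If also $\ell$ is polynomial in $p$, the lower bound is exponential in a power of the input length. Taking instead $\ell$ polynomial in $p$ and $N=2^{\lceil\sqrt p\rceil}$ gives a superpolynomial separation for motifs of length polylogarithmic in $N$.

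The disjunctions in Lemma 1 use only node variables, so they are available in IP2 too. What IP2 lacks is the variables in which to write the resulting cuts.

## 4 The Instances

Throughout, $C$ is taken sufficiently large. Put $h=p/2$ and $n=8h$. Let $q$ be the largest power of two with $q^{18}\le\ell$, so that

$$q\ge\ell^{1/19}\ge n^{1200}.$$

Let $\Sigma=\mathbb F_2^{\log q}$, with the usual inner product $\langle\cdot,\cdot\rangle$ modulo 2.

### 4.1 Labels and costs

Bollobás [5] proved that, as the number of vertices grows, almost every $d$-regular graph has edge expansion at least $d/2-\sqrt{d\ln2}$. We may therefore fix a 16-regular graph $H$ on $h$ vertices with

$$|\partial U|\ge4|U|\quad\text{whenever }|U|\le h/2,\tag{3}$$

where $\partial U$ is the set of edges with exactly one end in $U$. Identify the edges of $H$ with $[n]$, and let $E_v$ be the set of edges at $v$.

Designate a first end of each edge. A vector $z\in\{0,1\}^n$ orients $e$ away from its first end if $z_e=1$, and toward it otherwise. The *deficit* of $v$ is $\max\{0,\,9-\text{outdegree}(v)\}$, and it depends only on the bits in $E_v$. The average outdegree is 8, so the deficits cannot all vanish. This is a version of the flow formulas of [1].

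Each vertex $v$ owns two parts, $a_v$ and $b_v$. A *label* for either part is an element of $\Sigma^{E_v}$. We define label costs $c_{ij}$ between parts as follows.

- Labels $x$ of $a_v$ and $y$ of $b_v$ cost the deficit of $v$ under the bits $\langle x_e,y_e\rangle$, $e\in E_v$.
- For an edge $e=vv'$, labels of $a_v$ and $a_{v'}$ cost 1 if they differ in coordinate $e$, and 0 otherwise. The same rule applies to $b_v$ and $b_{v'}$.

This covers $17h$ pairs of parts. All other label costs are zero.

### 4.2 From labels to sequences

The windows of a sequence overlap, so we must also control the windows that were not designed to represent a label.

**Lemma 2.** *There are sequences, integers $\gamma_{ij}=\gamma_{ji}\in[0,\ell]$, and a label $\lambda(u)$ for every window, such that*

$$w_{uv}\ge\gamma_{ij}+c_{ij}(\lambda(u),\lambda(v))\qquad(u\in V_i,\ v\in V_j,\ i\ne j).\tag{4}$$

*Moreover, each label of each part is carried by a designated* standard *window, and (4) is an equality for two standard windows.*

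*Proof.* We first give each label of each part a *core* of length $m=153\,p\,q^{16}$. For each of the $17h$ pairs $(i,j)$ above, each label $\lambda$ of $i$, and each $t\in[9]$, the cores receive two columns:

- a label of $i$ has $\mathtt{AA}$ if it equals $\lambda$, and $\mathtt{CC}$ otherwise;
- a label $\lambda'$ of $j$ has $\mathtt{GC}$ if $c_{ij}(\lambda,\lambda')\ge t$, and $\mathtt{AC}$ otherwise;
- labels of all other parts have $\mathtt{TT}$.

Between $i$ and $j$, these columns contribute 2 if both conditions hold, and 1 otherwise. For any other pair of parts, their contribution does not depend on the labels. So the distance between two cores is a constant $\gamma_{ij}\le m$ plus the label cost.

Note that $17m\le\ell$. Choose independent uniformly random words $G,G',S_1,\dots,S_p$, where $G'$ has length $\ell-9m$ and the others have length $8m$. Sequence $i$ is a concatenation of blocks

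$$G\ \ \text{core}\ \ G'\ \ S_i$$

that runs cyclically through the labels of part $i$, truncated to length $N+\ell-1$. The block length is $M=\ell+8m$. The standard windows are those that start the first $q^{16}$ blocks. They exist because $q^{16}M\le\ell^2\le N$.

The *phase* of a window is its starting position modulo $M$. A window omits an arc of $8m$ residues. If this arc avoids the core, the window contains one complete core and receives its label. Otherwise we label the window arbitrarily. In that case it covers every residue of $S_i$, since $G$ and $G'$ have length at least $8m$.

Two windows of equal phase with complete cores satisfy (4), with equality in phase zero. For all other pairs it suffices to show $w_{uv}\ge m$.

If the phases are equal, the windows compare $S_i$ with $S_j$ in $8m$ positions. If the phases differ, at least $\ell-2m\ge15m$ positions compare two distinct random letters. Each letter occurs in at most two of these comparisons, so some $5m$ of them share no letter. In both cases there are $5m$ independent comparisons, each a mismatch with probability $3/4$. By Hoeffding's inequality, fewer than $m$ mismatches occur with probability at most $e^{-3m}$.

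The comparisons can be chosen to depend only on the two parts and the two phases. Since $p^2M^2e^{-3m}<1$, some choice of the random words works for all pairs. $\square$

Fix these sequences and put $\gamma=\sum_{i<j}\gamma_{ij}$.

### 4.3 Closing the gap with edge variables

*Proof of Theorem 1(a).* A feasible point of LP1 gives, for each pair of parts, a probability distribution on pairs of labels. By (4), its objective is at least $\gamma$ plus the sum of the expected label costs. In particular, LP1 has value at least $\gamma$.

Consider an edge $e=vv'$ with first end $v$. For $s,t\in\{v,v'\}$, let $\zeta(s,t)$ be the probability that $\langle x_e,y_e\rangle=1$ in the distribution for $(a_s,b_t)$. Let $D_e$ and $D'_e$ be the expected label costs of $(a_v,a_{v'})$ and $(b_v,b_{v'})$.

For each $\sigma\in\Sigma$, add inequality (2) with the following sets: $P$ consists of the windows of $a_v$ with $\langle x_e,\sigma\rangle=1$, while $Q$ and $R$ consist of the windows of $b_v$ and $b_{v'}$, respectively, with $y_e=\sigma$. Summing over $\sigma$ gives

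$$\zeta(v,v)\le\zeta(v,v')+D'_e .$$

Another $q$ inequalities, with $P,Q,R$ chosen in the same way in $b_{v'},a_v,a_{v'}$, give

$$\zeta(v,v')\le\zeta(v',v')+D_e .$$

Edge $e$ contributes $\zeta(v,v)$ to the expected outdegree computed at $v$, and $1-\zeta(v',v')$ to the one computed at $v'$. Together these are at most $1+D_e+D'_e$. Hence the expected deficits sum to at least

$$9h-n-\sum_e(D_e+D'_e)=h-\sum_e(D_e+D'_e),$$

and the objective is at least $\gamma+h$. We have used $2nq\le\ell$ inequalities.

Finally, take an Eulerian orientation $z$ of $H$ and choose $x_e,y_e$ with $\langle x_e,y_e\rangle=z_e$. Every deficit is 1, so the corresponding standard windows form an alignment of cost $\gamma+h$. $\square$

## 5 The Lower Bound

### 5.1 Safe orientations

Suppose some partial assignments to $n$ bits are declared *safe*. Following the characterization of resolution width in [2], we say that the family has *width* $r$ if:

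- the empty assignment is safe, and every restriction of a safe assignment is safe;
- every safe assignment extends to a safe assignment on any larger domain of size at most $r$.

**Lemma 3.** *There is a family of safe partial orientations of $H$, of width $r=\lfloor h/4\rfloor$, in which every vertex whose edges are all oriented has deficit zero.*

*Proof.* For a partial orientation $\rho$ with $|\rho|$ oriented edges, put

$$\Delta(U)=\tfrac12|\partial U|-|U|-\#\{e\in\partial U:\rho\text{ directs }e\text{ into }U\}.$$

This is an integer because the degrees are even. Call $\rho$ safe if $\Delta(U)\ge0$ whenever $|U|\le h/2$. For such $U$, (3) gives $\Delta(U)\ge|U|-|\rho|$. So the empty orientation is safe, and restrictions clearly preserve safety. Taking $U=\{v\}$ shows that a safe $\rho$ directs at most 7 edges into $v$, which gives the claim about deficits.

Suppose that $\rho$ is safe, $|\rho|<r$, and neither direction of a further edge $vv'$ is safe. Then there are sets $U,U'$ of size at most $h/2$ with $\Delta(U)=\Delta(U')=0$, $v\in U\setminus U'$ and $v'\in U'\setminus U$. Both have size at most $|\rho|$, so $|U\cup U'|\le h/2$.

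An oriented edge $s\to t$ contributes the modular function $\frac12(\mathbf 1_{s\in U}-\mathbf 1_{t\in U})$ to $\Delta$. An unoriented edge contributes half of its cut function, which is submodular. The edge $vv'$ is cut by $U$ and $U'$, but not by their union or intersection. Therefore

$$\Delta(U\cup U')+\Delta(U\cap U')\le\Delta(U)+\Delta(U')-1<0,$$

contradicting safety. $\square$

For $x,y\in\Sigma^n$, let $z(x,y)=(\langle x_e,y_e\rangle)_{e\in[n]}$. We derive Theorem 1(b) from the following statement.

**Theorem 2.** *Let $n\ge r\ge21000$, let $q\ge n^{1200}$, and fix a family of safe assignments of width $r$. Let $\xi(x,y)=\xi'(x)+\xi''(y)$, for $x,y\in\Sigma^n$, be integer vectors that span a space of dimension less than $q^{17}$. Let $\mathcal I$ be a finite system of linear inequalities. Suppose that for each of them there is a set $S\subseteq[n]$ with $|S|\le r/2$ such that the inequality holds at $\xi(x,y)$ whenever $z(x,y)_S$ is safe.*

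*If $\mathcal I$ and the path inequalities have no common real solution at any leaf of a branching tree, then the tree has more than $q^{r/4000}$ leaves.*

*Proof of Theorem 1(b).* Given $x,y$, choose the standard window with label $x_{E_v}$ in each $a_v$, and the one with label $y_{E_v}$ in each $b_v$. For each chosen $u\in V_i$, set $X_u=1$ and $Y_{u,j,\gamma_{ij}}=1$ for all $j\ne i$. Set all other variables to zero, and call this vector $\xi(x,y)$. It describes the alignment as if every label cost were zero. It has the form $\xi'(x)+\xi''(y)$ because the variables of each part depend only on that part's label. These vectors span a space of dimension at most $pq^{16}<q^{17}$.

Let $\mathcal I$ consist of a finite description of LP2$(k)$ by $k$-local inequalities, where $k=\lfloor p/300\rfloor$, together with the inequality that the objective is at most $\gamma$. The last inequality holds at every $\xi(x,y)$.

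For a $k$-local inequality, let $S$ be the union of the sets $E_v$ over the owners of its parts. Then $|S|\le16k\le r/2$, with $r$ as in Lemma 3. If $z(x,y)_S$ is safe, all label costs among these parts are zero. On the variables of the inequality, $\xi(x,y)$ then agrees with the integer solution of IP2 for the chosen alignment. So the inequality holds.

Theorem 2 now gives more than $q^{r/4000}\ge\ell^{\delta p}$ leaves, with $\delta=10^{-6}$. In particular, the one-leaf tree does not exclude $\gamma$, so LP2 has value at most $\gamma$. By Section 4.3 and Theorem 1 of [17], both LP1 and LP2 have value exactly $\gamma$. $\square$

It remains to prove Theorem 2, whose hypotheses we assume from now on.

### 5.2 Spread sets and states

A nonempty set $A\subseteq\Sigma^n$ is *$\Lambda$-spread on $F$* if, for every $S\subseteq F$, no value of $x_S$ is taken by more than a fraction $\Lambda^{-|S|}$ of the strings $x\in A$. This is the blockwise density of [14]. A subset containing at least half of $A$ is then $(\Lambda/2)$-spread on $F$. Put

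$$L=q^{4/5},\qquad K=q^{19/20}.$$

We use the following standard *extraction*. Given a nonempty $Z\subseteq\Sigma^n$ and a set $F$, choose a maximal $T\subseteq F$ such that some value of $x_T$ occurs in at least a fraction $L^{-|T|}$ of $Z$. The empty set qualifies, so $T$ exists. The strings with that value form a *piece* $P$ with $|P|\ge L^{-|T|}|Z|$. By maximality, $P$ is $L$-spread on $F\setminus T$.

The next two lemmas adapt the deterministic simulation of Chattopadhyay, Filmus, Koroth, Meir and Pitassi [8].

**Lemma 4.** *Let $A$ be $q^{3/4}$-spread on $F$, and let $B$ be $\Lambda$-spread on $F$, where $\Lambda\ge q^{3/4}$. At least half of the strings $x\in A$ have the following property. For every $T\subseteq F$ and $\tau\in\{0,1\}^T$, the set $\{y\in B:z(x,y)_T=\tau\}$ has size at least $2^{-|T|-1}|B|$ and is $(\Lambda/n^3)$-spread on $F\setminus T$.*

*Proof.* For disjoint $S,U\subseteq F$ and $\beta\in\Sigma^U$, with $y$ uniform in $B$, put

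$$\theta(x_S,U,\beta)=\mathbb E\Big[(-1)^{\sum_{e\in S}\langle x_e,y_e\rangle}\,\mathbf 1_{y_U=\beta}\Big].$$

Call $x$ bad if $|\theta(x_S,U,\beta)|>\Lambda^{-|U|}(3n)^{-|S|}$ for some such $S,U,\beta$ with $S\neq\emptyset$ and $|U|\le|S|/2$.

Fix such $S$ and $U$, and let $s=|S|$. By Parseval's identity,

$$\sum_{x_S\in\Sigma^S}\sum_\beta\theta(x_S,U,\beta)^2=q^s\sum_{\alpha,\beta}\Pr[y_S=\alpha,\ y_U=\beta]^2\le q^s\Lambda^{-s-|U|}.$$

So at most $q^s\Lambda^{-s/2}(3n)^{2s}$ values of $x_S$ are bad on account of $(S,U)$. They make up a fraction at most $(9n^2q^{-1/8})^s$ of $A$. There are at most $n^{2s}$ pairs $(S,U)$ for each $s$, so the bad fraction is at most $\sum_{s\ge1}(9n^4q^{-1/8})^s\le1/2$.

Suppose $x$ is not bad, and let $U\subseteq F\setminus T$. Fourier expansion gives

$$\Pr[z(x,y)_T=\tau,\ y_U=\beta]=2^{-|T|}\sum_{S\subseteq T}(-1)^{\sum_{e\in S}\tau_e}\,\theta(x_S,U,\beta).$$

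We have $\sum_{S\ne\emptyset}(3n)^{-|S|}\le1/2$. For $U=\emptyset$, the sum on the right is therefore at least $1/2$, which proves the size bound.

For $U\ne\emptyset$, at most $n^{2|U|}$ terms have $|S|<2|U|$, and each has absolute value at most $\Lambda^{-|U|}$. The remaining terms total at most $\Lambda^{-|U|}/2$. Thus

$$\Pr[y_U=\beta\mid z(x,y)_T=\tau]\le(2n^{2|U|}+1)\Lambda^{-|U|}\le(n^3/\Lambda)^{|U|}.\qquad\square$$

A *frame* $(A,B,I,J)$ consists of nonempty sets $A,B\subseteq\Sigma^n$ and sets $I,J\subseteq[n]$ such that $x_I$ is constant on $A$, $y_J$ is constant on $B$, and $z(x,y)_{I\cup J}$ is constant on $A\times B$. This last constant is the *assignment* of the frame. The coordinates outside $I\cup J$ are *free*. The *mass* and *price* of the frame are

$$\mu=\frac{|A||B|}{q^{2n}}\,K^{|I|+|J|},\qquad \varphi=-20\log_q\mu .$$

Since $|A|\le q^{n-|I|}$ and $|B|\le q^{n-|J|}$, every frame satisfies

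$$|I|+|J|\le\varphi.\tag{5}$$

A *state* is a frame whose assignment is safe and whose sides $A,B$ are both $(L/n^3)$-spread on the free coordinates. A set of pairs *contains* a frame if it contains $A\times B$.

**Lemma 5.** *Let $(A,B,I,J)$ be a state of mass $\mu$ and price $\varphi$.*

*(i) If $S\subseteq[n]$ and $\varphi+|S|\le r$, then $z(x,y)_S$ is safe for some $(x,y)\in A\times B$.*

*(ii) Suppose $\varphi\le r-1$, and let $A_1\subseteq A$ and $B_1\subseteq B$ contain at least half of $A$ and $B$. Then $A_1\times B_1$ contains a state of mass at least $\mu/64$, and hence of price at most $\varphi+120/\log q$.*

*Proof.* (i) By (5), the assignment extends safely to $I\cup J\cup S$. Lemma 4 gives a pair that realizes this extension, and its restriction to $S$ is safe.

(ii) The frame $(A_1,B_1,I,J)$ has mass at least $\mu/4$, and its sides are $L/(2n^3)$-spread. Keep the strings of $A_1$ supplied by Lemma 4, and extract from them a piece $A_2$ with a set $T$ of free coordinates. For $\tau\in\{0,1\}^T$, the set $B_\tau=\{y\in B_1:z(x,y)_T=\tau\}$ is the same for all $x\in A_2$. So $(A_2,B_\tau,I\cup T,J)$ is a frame, of mass at least

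$$\frac\mu4\cdot\frac14\Big(\frac K{2L}\Big)^{|T|}\ge\frac\mu{16}.$$

Its price is at most $r$, so (5) lets us choose $\tau$ to make its assignment safe. On its free coordinates, $A_2$ is $L$-spread and $B_\tau$ is $L/(2n^6)$-spread.

Since $L/(2n^6)\ge q^{3/4}$, we can repeat this step with the two sides exchanged. The mass stays at least $\mu/64$, so the price stays at most $r$ and a safe choice is again possible. The second side becomes $L$-spread and the first $(L/n^3)$-spread, so the result is a state. $\square$

### 5.3 Descending the tree

A branching tree may be very deep, so we cannot afford to lose a constant factor of mass at every node. As in [11, 13], we treat the smaller and the larger subtree of a node differently.

Say that a rectangle $A\times B$ *respects* an inequality if it contains no state of price at most $r/5$ on which $\xi(x,y)$ violates the inequality at every pair. This property passes to subrectangles.

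*Proof of Theorem 2.* We prove the following claim by induction on $s$.

*If a node has $s$ leaves in its subtree, then no state of mass at least $q^{-r/200}s^{20}$ respects all inequalities on the path to that node.*

At the root, the state $(\Sigma^n,\Sigma^n,\emptyset,\emptyset)$ has mass 1 and the path is empty. So the claim gives $s>q^{r/4000}$, as required.

Suppose that a state $(A,B,I,J)$ of mass $\mu$ contradicts the claim at some node. Its price is at most $r/10$. Walk from this node to a leaf, always entering a child with the most leaves. Let the walk have $t\ge0$ steps, and let the child not entered at step $j$ have $s_j$ leaves. Then $s_j\le s/2$ and $\sum_js_j<s$. Put $\varepsilon_j=s_j/(2s)$.

We construct $A=A_0\supseteq\dots\supseteq A_t$ and $B=B_0\supseteq\dots\supseteq B_t$ so that $A_j\times B_j$ respects the path through step $j$. Step $j$ removes at most a fraction $\varepsilon_j$ of each side, so at least half of $A$ and of $B$ always remains.

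Let $\Gamma_j$ be the set of pairs at which $\xi(x,y)$ violates the inequality taken at step $j$. It has the form $\{(x,y):f(x)+g(y)<0\}$. The frame $(A_{j-1},B_{j-1},I,J)$ has mass at least $\mu/4$, and

$$2^{-10}\varepsilon_j^4\cdot\frac\mu4=2^{-16}\Big(\frac{s_j}s\Big)^4\mu\ \ge\ \Big(\frac{s_j}s\Big)^{20}\mu\ \ge\ q^{-r/200}s_j^{20}.$$

Lemma 6 below therefore provides $A_j$ and $B_j$ of the required sizes with this property: if $A_j\times B_j$ does not respect the inequality of step $j$, then $\Gamma_j\cap(A_{j-1}\times B_{j-1})$ contains a state of mass at least $q^{-r/200}s_j^{20}$.

Such a state would respect all earlier inequalities. Since $\xi(x,y)$ is integral, it would also satisfy the opposite inequality of step $j$ at every pair. This contradicts the induction hypothesis at the child not entered. So $A_j\times B_j$ respects step $j$, and the construction continues.

We have now reached a leaf whose whole path is respected by $A_t\times B_t$. By Lemma 5(ii), this rectangle contains a state of price at most $r/10+1$.

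Let $W$ be the span of the vectors $\xi(x,y)$. The system at the leaf has no solution in $W$. By Helly's theorem and Farkas' lemma, there are at most $q^{17}$ of its inequalities $\alpha_i\cdot\xi\le\beta_i$, and multipliers $\lambda_i>0$, such that

$$\sum_i\lambda_i(\alpha_i\cdot\xi-\beta_i)=1\qquad\text{for all }\xi\in W.$$

We locate a violated inequality by binary search, as in [3], using the median argument of [6]. Suppose a subsum is positive throughout the current state. Divide its terms into two halves, and write the sum of the first half as $f(x)+g(y)$. Let $f^*$ and $g^*$ be medians of $f$ and $g$ on the two sides of the state.

- If $f^*+g^*>0$, keep the strings with $f\ge f^*$ and $g\ge g^*$. The first half is then positive.
- Otherwise, keep the strings with $f\le f^*$ and $g\le g^*$. The second half is then positive.

In either case, pass to a new state by Lemma 5(ii).

After at most $17\log q$ rounds, a single inequality is violated throughout a state of price at most $r/10+1+2040\le r/5$. It is not a path inequality, since $A_t\times B_t$ respects those. So it belongs to $\mathcal I$. But Lemma 5(i), applied to its set $S$, gives a pair in the state at which it holds. This contradiction proves the claim. $\square$

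The remaining lemma turns a small state inside a halfspace into a large one. The idea of first deleting a few rows and columns comes from [12], and the partition refines the one in [15]. The point here is that the loss of mass depends only on the deleted fraction $\varepsilon$, and not on $n$ or $q$.

**Lemma 6.** *Let $(A,B,I,J)$ be a frame of mass $\mu$, and let $0<\varepsilon<1$ satisfy $2^{-10}\varepsilon^4\mu\ge q^{-r/200}$. Let $\Gamma=\{(x,y):f(x)+g(y)<0\}$ for real functions $f,g$. There are $A^\circ\subseteq A$ and $B^\circ\subseteq B$, each omitting at most a fraction $\varepsilon$, with the following property. If $\Gamma\cap(A^\circ\times B^\circ)$ contains a state of price at most $r/5$, then $\Gamma\cap(A\times B)$ contains a state of mass at least $2^{-10}\varepsilon^4\mu$.*

*Proof.* Order $A$ by $f$ and $B$ by $g$. Resolve ties, and all choices in extractions, by fixed rules.

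*An ordered partition.* Let $Z$ be a subset of $A$ or of $B$, and let $F$ be a set of coordinates. Extract a piece $P$ from $Z$, with its set $T\subseteq F$. Call the top $\lceil|P|/2\rceil$ elements a *cell* $P^+$ of *type* $T$. Call the bottom $\lceil|P|/2\rceil$ elements its *shadow* $P^-$. Remove only the cell, and repeat until $Z$ is exhausted.

The cells partition $Z$. Each shadow has the size of its cell and is $(L/2)$-spread on $F\setminus T$. No element of the shadow lies above an element of the cell.

If a cell of type $T$ reduces the number of remaining strings from $a$ to $a'$, then $|P^+|=a-a'\ge a/(2L^{|T|})$. Hence

$$\sqrt{|P^+|}\le\sqrt{2L^{|T|}}\ \frac{a-a'}{\sqrt a}\le\sqrt{8L^{|T|}}\,\big(\sqrt a-\sqrt{a'}\big).$$

Summing gives, for each $T$,

$$\sum_{P^+\text{ of type }T}\sqrt{|P^+|}\le\sqrt{8L^{|T|}|Z|}.\tag{6}$$

*A dialogue.* Two players hold $x\in A$ and $y\in B$. Each keeps a current set containing that string, initially $A$ or $B$. They share a set $S$ of coordinates, initially empty, on which both current sets are constant.

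In each round, both players partition their current sets as above, with $F=[n]\setminus(I\cup J\cup S)$. They announce the types $T$ and $T'$ of the cells containing their strings. If $T=T'=\emptyset$, they stop, and these cells are *terminal*. Otherwise they add $T\cup T'$ to $S$. Each player's new set consists of the strings in that player's cell that agree with the player's own string on $T\cup T'$. Since $S$ grows, the dialogue ends.

A *history* $\eta$ is a complete list of announcements. Let $|\eta|$ be the size of its final set $S$. A history is determined by listing these coordinates in order, and marking who announced each one and whether it ends a round. So at most $(6n)^k$ histories have $|\eta|=k$, and the weights $\omega_\eta=\frac12(12n)^{-|\eta|}$ sum to at most 1.

*Deleting small cells.* For a history $\eta$, define products over its rounds:

$$\kappa_\eta=\prod 8L^{|T|}q^{|T'\setminus T|},\qquad \kappa'_\eta=\prod 8L^{|T'|}q^{|T\setminus T'|}.$$

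There are at most $|\eta|+1$ rounds and $L\le q$, so $\kappa_\eta\kappa'_\eta\le64\,(64Lq)^{|\eta|}$.

In one round, a cell of the first player is divided into at most $q^{|T'\setminus T|}$ new sets. By Cauchy–Schwarz, this multiplies the sum of the square roots of the sizes by at most $q^{|T'\setminus T|/2}$. Combining this with (6), round by round, shows that the first player's terminal cells with history $\eta$ satisfy

$$\sum\sqrt{|P^+|}\le\sqrt{\kappa_\eta|A|}.$$

Call such a cell *small* if $|P^+|<\varepsilon^2\omega_\eta^2|A|/\kappa_\eta$. The small cells with history $\eta$ have total size at most

$$\varepsilon\omega_\eta\sqrt{|A|/\kappa_\eta}\cdot\sqrt{\kappa_\eta|A|}=\varepsilon\omega_\eta|A|.$$

Let $A^\circ$ be $A$ with the small cells of all histories removed. Define $B^\circ$ in the same way, using $\kappa'_\eta$. Each side loses at most a fraction $\varepsilon$. The dialogue itself is still the one defined on $A\times B$.

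*A large frame for each remaining pair.* Let $(x,y)\in A^\circ\times B^\circ$ have history $\eta$, final set $S$, and terminal cells $P^+,Q^+$. Then $(P^-,Q^-,I\cup S,J\cup S)$ is a frame with assignment $z(x,y)_{I\cup J\cup S}$. Its sides are $(L/2)$-spread on its free coordinates. Neither cell is small, so its mass is at least

$$\mu\,\frac{\varepsilon^4\omega_\eta^4K^{2|\eta|}}{\kappa_\eta\kappa'_\eta}\ \ge\ 2^{-10}\varepsilon^4\mu\left(\frac{q^{1/10}}{64(12n)^4}\right)^{|\eta|}\ \ge\ 2^{-10}\varepsilon^4\mu .$$

Its price is thus at most $r/10$, and (5) gives

$$|I|+|J|+2|S|\le r/10.\tag{7}$$

If $(x,y)\in\Gamma$, then $P^-\times Q^-\subseteq\Gamma$, because shadows lie below their cells. This frame is therefore the required state, provided that its assignment is safe.

*Choosing a safe pair.* Encode each announcement by its elements and an end marker, using at most $2\log n$ bits per symbol. By (7), a dialogue on $A^\circ\times B^\circ$ has at most $4|S|+2\le r$ symbols, and so at most $2r\log n$ bits.

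Start from the given state in $\Gamma\cap(A^\circ\times B^\circ)$. Once the preceding bits are fixed, the next bit depends on only one player's string. Restrict that side to the more frequent value, and apply Lemma 5(ii). Continuing in this way, we reach a state on which the history, and hence $S$, is constant. Throughout, the price is at most

$$\frac r5+2r\log n\cdot\frac{120}{\log q}\le\frac{2r}5 .$$

By (7) and Lemma 5(i), this state contains a pair $(x,y)$ for which $z(x,y)_{I\cup J\cup S}$ is safe. The frame of that pair is the required state. $\square$

## 6 Conclusions

Cost aggregation preserves the linear programming bound, but it can discard the variables in which a short proof of optimality is written. On our instances, inequalities on three sequences close the gap of IP1, while inequalities on $p/300$ sequences leave the bound of IP2 unchanged. When $N=\ell^2$, the resulting loss is the largest possible, up to the constant in the exponent. So the equivalence theorem of [17] does not extend to one round of cuts, nor to branch-and-cut with polynomial overhead.

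The result concerns exact optimization in the worst case. Its constants are large and its relative gaps are small, so it does not conflict with the speed-ups measured in [17]. It does suggest restoring some edge variables when the bound of IP2 stalls. Two questions remain open: whether a superpolynomial separation occurs for $\ell=O(\log N)$, and whether one occurs for random sequences.
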